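# An exact dependence and bandwidth condition for the asymptotic normality of recursive kernel estimators on Bernoulli random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study recursive kernel density and regression estimators for an $\mathbb R^N$-valued function of an i.i.d. field on $\mathbb Z^d$. We assume bounded one- and two-point densities, a Lipschitz kernel with regular tails, and regularly varying weights and bandwidths. The response has finite variance, a Lipschitz regression function and a mean-square continuity property. For every $p\ge1$ and every polynomial rate of the $\mathbb L^p$ coupling coefficients, we find the bandwidth condition that is necessary and sufficient for the central limit theorem to hold for all fields with that rate. For $p\le2$ the condition is also exact for the physical dependence measure. For instance, with $h_n\asymp n^{-1/(N+4)}$, $N\ge2$ and $\delta_{k,2}=O(|k|^{-da})$, the critical exponent is $a=1+2(N-1)/N^2$. The theorem of El Machkouri and Reding (2021) requires $a>5/2+1/N$.

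**MSC2020 subject classifications:** 60G60, 60F05, 62G07, 62G08, 62G20.

**Keywords and phrases:** Recursive estimator, asymptotic normality, random fields, physical dependence measure, coupling, critical exponent.

**Contents:** 1. Introduction. 2. Main results. 3. Preliminary lemmas. 4. Proofs of the main results. 5. Appendix.

## 1. Introduction

The kernel method of Rosenblatt [14] and Parzen [13] is the standard way to estimate a density without a parametric model. For independent observations in $\mathbb R^N$ and a bandwidth $h_n\to0$, the estimator is asymptotically normal as soon as $nh_n^N\to\infty$. The same holds for the regression estimator of Nadaraya [12] and Watson [16]. When data arrive one at a time, it is convenient to give each observation its own bandwidth, so that the estimate can be updated at constant cost. Hall and Patil [9] introduced a general family of such recursive estimators.

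We ask how much spatial dependence these estimators can tolerate. The observations come from a Bernoulli field
$$X_k=G(\varepsilon_{k-u};\,u\in\mathbb Z^d),\qquad k\in\mathbb Z^d,\tag{1.1}$$
where the innovations $\varepsilon_k$ are i.i.d. and $G$ is measurable with values in $\mathbb R^N$. Write $|k|$ for the supremum norm on $\mathbb Z^d$ and $\|\cdot\|$ for the Euclidean norm.

The physical dependence measure of Wu [17] (see [7] for fields) is $\delta_{k,p}=\|X_k-X_k^*\|_p$, where $X_k^*$ is computed after replacing $\varepsilon_0$ by an independent copy. Let $X_0^{[m]}$ be computed after replacing all the $\varepsilon_j$ with $|j|>m$ by independent copies, and put
$$\tau_p(m)=\mathbb E\big[1\wedge\|X_0-X_0^{[m]}\|^p\big].$$
This is a truncated form of the $\mathbb L^p$-$m$-approximability coefficient of [10].

For $N=1$, El Machkouri [4] proved the asymptotic normality of the Parzen–Rosenblatt estimator under the minimal bandwidth condition and $\sum_k|k|^{5d/2}\delta_{k,2}<\infty$. The Nadaraya–Watson estimator was treated in [5]. The closest result to ours is Theorem 1 of El Machkouri and Reding [6], on recursive estimators. For Bernoulli fields, and in its most favourable case (bounded responses and $\tau=1$ in their notation), it assumes
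$$\sum_k|k|^{d(3/2+1/N)}\delta_{k,2}<\infty\qquad\text{and}\qquad nh_n^{N(1+d/(2d-1))}\to\infty .\tag{1.2}$$
Unbounded responses need more than two moments and faster decay. Other results use additional structure, such as linearity or smooth conditional densities [11, 15, 18]. They are not contained in ours.

Under the regularity assumptions of Section 2, we replace (1.2) by a condition that is necessary and sufficient over each polynomial dependence class, for every $p\ge1$. The strongly mixing case of [6] is not considered here.

The obstacle to normality is a small perturbation that gathers many observations in the kernel window. The density bounds limit how often this can happen, and gathering points from far away is expensive in $\mathbb L^p$. Our main estimate, Lemma 3, combines these two facts. We borrow the block volume $o(h_n^{-N})$ from [2, 4], coupling by resampling from [7, 17], and the separation of large jumps from an exponential part from Fuk and Nagaev [8]. We also use a Whitney-type dyadic pairing and, for necessity, a standard change of measure.

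## 2. Main results

Let $s_1,s_2,\dots$ be distinct sites and let $w_i,h_i>0$. Let $Y_k=R(X_k,\eta_k)$, where the $\eta_k$ are i.i.d. and independent of the innovations. Fix $x\in\mathbb R^N$ and a measurable $\Phi:\mathbb R\to\mathbb R$. As in [6], we consider
$$f_{n,\Phi}(x)=\Big(\sum_{i=1}^nw_i\Big)^{-1}\sum_{i=1}^nw_ih_i^{-N}\Phi(Y_{s_i})K\Big(\frac{x-X_{s_i}}{h_i}\Big).$$
The choice $\Phi=1$ gives the density estimator $f_{n,1}$. Put $r_\Phi(u)=\mathbb E[\Phi(R(u,\eta_0))]$, $\zeta=\Phi(R(x,\eta_0))$ and $\Sigma_n^2=\sum_{i\le n}w_i^2h_i^{-N}$. We use the following assumptions.

**(H1)** $h_n\to0$ and $nh_n^N\to\infty$. Moreover, $(nw_n)^{-1}\sum_{i\le n}w_i\to\beta_1$ and $(nw_n^2h_n^{-N})^{-1}\Sigma_n^2\to\beta_2$, with $\beta_1,\beta_2\in(0,\infty)$.

**(H2)** $K$ is Lipschitz, $\int K=1$, and $|K(u)|+\|\nabla K(u)\|\le C(1+\|u\|)^{-N-2}$ almost everywhere.

**(H3)** (i) $X_0$ has a bounded density $f$ that is continuous at $x$. The pairs $(X_0,X_k)$, $k\ne0$, have uniformly bounded densities.

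(ii) $\Phi(Y_0)$ and $\zeta$ are square integrable, $r_\Phi$ is Lipschitz, and $\Phi(R(u,\eta_0))\to\zeta$ in $\mathbb L^2$ as $u\to x$.

Assumption (H2) covers compactly supported Lipschitz kernels and the Gaussian kernel. Compared with [6], we add the tail condition in (H2) and the boundedness of $f$. The continuity properties in (H3)(ii) follow from the finiteness of the constant in Proposition 3 of [6], which is used there for Bernoulli fields. We do not need a positive kernel, monotone sequences, or moments of order greater than two.

For $p\ge1$ and $b>0$, define
$$\sigma_n=(nh_n^N)^{1/2},\qquad\lambda_n=\min(h_n^{-N},\sigma_n),\qquad\Gamma_n=\sum_{1\le l\le\sigma_n^2}l^{-1/2-b/p},$$
$$\kappa_n=h_n^{N(b-1)-p}\max\big\{\lambda_n^{(1-p/N)_+},\ \Gamma_n^p\big\}.\tag{2.1}$$
The sequence $\Gamma_n$ is bounded when $b>p/2$.

**Theorem 1.** *Assume (1.1), (H1), (H2), (H3) and one of the following conditions:*

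*(i) $\tau_p(m)=O(m^{-db})$ and $\kappa_n\to0$;*

*(ii) $\tau_p(m)=o(m^{-db})$ and $(\kappa_n)$ is bounded.*

*Then, for any sequence of distinct sites,*
$$\sigma_n\big(f_{n,\Phi}(x)-\mathbb Ef_{n,\Phi}(x)\big)\xrightarrow[n\to\infty]{Law}\mathcal N\Big(0,\ \frac{\beta_2}{\beta_1^2}\,\mathbb E[\zeta^2]\,f(x)\int K^2\Big).\tag{2.2}$$

Neither condition on $\kappa_n$ can be weakened, even when the marginal density is smooth.

**Theorem 2.** *Assume (H1) and (H2), and let $(s_i)$ enumerate $\mathbb Z^d$ with $|s_i|$ nondecreasing. Let $f$ be a bounded, compactly supported density that is constant and positive near $x$.*

*If $\kappa_n\not\to0$, there is a field (1.1) with marginal density $f$, satisfying (H3)(i) and $\tau_p(m)=O(m^{-db})$, for which (2.2) fails with $\Phi=1$. If $p\le2$, this field also satisfies $\delta_{k,p}=O(|k|^{-d(b+1)/p})$. If $(\kappa_n)$ is unbounded, both $O$'s can be replaced by $o$.*

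When $h_n^N\asymp n^{-\gamma}$ with $0<\gamma<1$, the condition $\kappa_n\to0$ becomes
$$b>\max\Big\{1+\frac pN+\Big(1-\frac pN\Big)_+\min\Big(1,\frac{1-\gamma}{2\gamma}\Big),\ \ \gamma\Big(1+\frac pN\Big)+(1-\gamma)\frac p2\Big\}.$$

By Lemma 2 below, $\delta_{k,p}=O(|k|^{-da})$ with $a>1/\min(p,2)$ gives $\tau_p(m)=O(m^{-db})$ with $b=p(a-1/\min(p,2))$, and likewise with $o$. Thus our criterion is exact for the physical dependence measure when $p\le2$. For $p>2$, we claim exactness only for $\tau_p$. Taking $p=2$ and $b=2a-1$ gives the following.

**Corollary 1.** *Assume (H1) and (H2), with $h_n^N\asymp n^{-\gamma}$ and $0<\gamma<1$, and let $a>1/2$. Then (2.2) holds for all sites and all models satisfying (1.1), (H3) and $\delta_{k,2}=O(|k|^{-da})$ if and only if*
$$a>a^*:=1+\frac1N+\Big(\frac12-\frac1N\Big)_+\min\Big(1,\frac{1-\gamma}{2\gamma}\Big).$$
*The condition $\delta_{k,2}=o(|k|^{-da^*})$ is also sufficient. Moreover, $\delta_{k,2}=o(|k|^{-d\max(1+1/N,\,3/2)})$ is sufficient for every bandwidth allowed by (H1).*

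The last condition is implied by the physical dependence condition of [6], for all values of the parameters there. For $N\ge3$, a small bandwidth allows still stronger dependence. At the usual rate $h_n\asymp n^{-1/(N+4)}$, the comparison is as follows.

| $N$ | 1 | 2 | 3 | 4 | $N\to\infty$ |
|---|---|---|---|---|---|
| exponent needed by the series in (1.2) | 7/2 | 3 | 17/6 | 11/4 | 5/2 |
| exact exponent $a^*$ | 2 | 3/2 | 13/9 | 11/8 | 1 |

Finally, let $r_{n,\Phi}=f_{n,\Phi}/f_{n,1}$, defined arbitrarily when the denominator vanishes.

**Theorem 3.** *Under the assumptions of Theorem 1, if $f(x)>0$, then*
$$\sigma_n\Big(r_{n,\Phi}(x)-\frac{\mathbb Ef_{n,\Phi}(x)}{\mathbb Ef_{n,1}(x)}\Big)\xrightarrow[n\to\infty]{Law}\mathcal N\Big(0,\ \frac{\beta_2\operatorname{Var}\zeta}{\beta_1^2f(x)}\int K^2\Big).$$

## 3. Preliminary lemmas

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, the sites or the test functions. The letters $c,C$ denote such constants.

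**Lemma 1.** *Assume (H1) and fix $t\in(0,1)$. Then $w_i\asymp w_n$ and $h_i\asymp h_n$ uniformly for $tn\le i\le n$, and $h_i/h_n\to1$ when $n\to\infty$ and $i/n\to1$. Also, $\Sigma^2_{\lfloor tn\rfloor}/\Sigma_n^2\to t^{1/\beta_2}$, and $\Sigma_i\lesssim(i/n)^c\,\Sigma_n$ for $i\le n$.*

*Proof of Lemma 1.* We have $\Sigma_{i-1}^2/\Sigma_i^2=1-(\beta_2^{-1}+o(1))/i$. Summing logarithms gives the claims on $\Sigma_n$, with convergence locally uniform in $t\in(0,1]$. The same argument applies to $\sum_{i\le n}w_i$. The other claims follow from $w_n\sim\sum_{i\le n}w_i/(\beta_1n)$ and $w_n^2h_n^{-N}\sim\Sigma_n^2/(\beta_2n)$. □

For $D\subset\mathbb Z^d$, let $X^D$ be the field computed after resampling the innovations outside $D$.

**Lemma 2.** *If $D$ contains every site within distance $m$ of $k$, then $\mathbb E[1\wedge\|X_k-X_k^D\|^p]\le2^p\tau_p(m)$. If $X_0\in\mathbb L^p$ and $p'=\min(p,2)$, then $\tau_p(m)\lesssim(\sum_{|k|>m}\delta_{k,p}^{p'})^{p/p'}$.*

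*Proof of Lemma 2.* Compare both $X_k$ and $X_k^D$ with a third version, resampled at all sites farther than $m$ from $k$. Minkowski's inequality gives the first claim.

For the second, reveal the innovations $\varepsilon_j$, $|j|>m$, one at a time. This writes $X_0-\mathbb E[X_0\mid\varepsilon_j,|j|\le m]$ as a sum of martingale differences $D_j$ with $\|D_j\|_p\le\delta_{-j,p}$. Apply to each coordinate the inequality $\|\sum D_j\|_p^{p'}\le C_p\sum\|D_j\|_p^{p'}$, valid for real martingale differences ([1] for $p\le2$, and [3] with Minkowski's inequality for $p\ge2$). The same bound holds with $X_0^{[m]}$ in place of $X_0$, with the same conditional expectation. □

For the rest of this section, assume (H1), (H3)(i), and (i) or (ii) of Theorem 1. We take $n$ large and drop it from $h,\sigma,\lambda,\Gamma$. Put $\alpha=\min(1,p/N)$ and $\Pi=\max(\lambda^{1-\alpha},\Gamma^p)$. Since $\kappa_n$ is bounded, $b\ge1+p/N\ge1+\alpha$. By (2.1), there is a sequence $L=L_n\to\infty$ such that
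$$\tau_p(r)\lesssim\frac{h^{N+p}}{\Pi\,((r+1)^dh^N)^{b}}\quad\text{for all }r\ge0,\quad\text{with an extra factor }L^{-2}\text{ if }r^d\ge h^{-N/2}.\tag{3.1}$$

Fix $\theta\in(0,1)$ and partition $\mathbb Z^d$ into a grid of *base cubes* $Q$ of side $m=\lfloor(\theta h^{-N})^{1/d}\rfloor$. Define $\hat X_k=X_k^Q$ for $k\in Q$, using a separate independent copy of the innovations for each $Q$. The blocks $(\hat X_k)_{k\in Q}$ are independent, and each has the law of $(X_k)_{k\in Q}$.

Let $\mathcal K$ be the set of Lipschitz functions $\psi$ with $|\psi(u)|+\|\nabla\psi(u)\|\le(1+\|u\|)^{-N-1}$ almost everywhere.

**Proposition 1.** *For all $n\ge n_0(\theta)$ and every $\Lambda\subset\mathbb Z^d$ with $|\Lambda|\le n$, the grid can be positioned so that, for all $\psi_k\in\mathcal K$,*
$$\Big\|\sum_{k\in\Lambda}\Big[\psi_k\Big(\frac{x-X_k}h\Big)-\psi_k\Big(\frac{x-\hat X_k}h\Big)\Big]\Big\|_1\le C\sqrt\theta\,\sigma,\tag{3.2}$$
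*where $C$ does not depend on $\theta$. Moreover, for all $n$,*
$$\Big\|\sum_{k\in\Lambda}\Big[\psi_k\Big(\frac{x-X_k}h\Big)-\mathbb E\psi_k\Big(\frac{x-X_k}h\Big)\Big]\Big\|_1\lesssim\sigma.\tag{3.3}$$

We first set up the covariance estimate on which the proof rests. Fix $y\in\mathbb R^N$. Let $u_k:\mathbb R^N\to[0,1]$ be $h^{-1}$-Lipschitz functions that vanish outside the ball $B(y,h)$.

Let $Z$ stand for either $X$ or $\hat X$. Group $\varepsilon_j$ with all its copies used in $\hat X$ into one variable attached to the site $j$. Both fields are then functions of the same independent site variables. Define $Z^D$ by resampling these variables outside $D$. The first bound of Lemma 2 holds for $Z$. Versions attached to disjoint sets, with separate copies, are independent.

For $E\subset\mathbb Z^d$, let $\mathcal N_E(Z,r)$ count the $k\in E\cap\Lambda$ with $\|Z_k-y\|\le r$. Both fields have bounded one- and two-point densities, so
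$$\mathbb E\,\mathcal N_E\lesssim|E\cap\Lambda|\,r^N,\qquad\mathbb E[\mathcal N_E(\mathcal N_E-1)]\lesssim|E\cap\Lambda|\,(|E|-1)\,r^{2N}.\tag{3.4}$$

Group the base cubes into nested dyadic cubes. A cube $A$ of level $l\ge0$ has side $M=2^lm$ and contains $\mu=2^{dl}$ base cubes. Set
$$T_Q=\sum_{k\in Q\cap\Lambda}u_k(Z_k)^p,\qquad H_A=\sum_{Q\subset A}(T_Q\wedge\lambda),\qquad\nu_A=|A\cap\Lambda|\,h^N\le\min(\mu,\sigma^2).$$
Let $v$ be the smallest number $v\ge1$ such that $\operatorname{Var}H_A\le v\nu_A$ for all dyadic cubes and both fields. It is finite because $\Lambda$ is finite. Two cubes of the same level *touch* if they are equal or adjacent, diagonally included.

**Lemma 3.** *Let $A,A'$ be cubes of level $l$ that do not touch. Let $H=H_A$ and $H'=H_{A'}$, each built from either field. Then*
$$|\operatorname{Cov}(H,H')|\le e_{n,l}\,v\,(\nu_A+\nu_{A'}),\qquad\text{where }\sum_{l\ge0}e_{n,l}\xrightarrow[n\to\infty]{}0.$$
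*The numbers $e_{n,l}$ do not depend on $\Lambda$, $y$, the $u_k$ or the position of the grid.*

*Proof of Lemma 3.* Constants may depend on $\theta$. Write $\nu=\nu_A$, and use primes for objects attached to $A'$.

Enlarge $A$ and $A'$ by $\lfloor M/2\rfloor$ to disjoint sets $D$ and $D'$. A star denotes a quantity computed from $Z^D$, or from its analogue for $D'$. Thus $H^*$ and $H'^*$ are independent and have the laws of $H$ and $H'$. Put
$$W=h^{-p}\sum_{k\in A\cap\Lambda}1\wedge\|Z_k-Z_k^D\|^p,\qquad\rho=L^{-2}\Pi^{-1}\mu^{-b},\qquad s_0=L\mu\min(\mu^{3/4},\lambda).$$
By (3.1), $b\ge1+\alpha$ and $\Pi\ge\lambda^{1-\alpha}$,
$$\mathbb EW\lesssim\nu\rho,\qquad s_0\rho\le L^{-1}\mu^{-\alpha}\min(\mu^{3/4},\lambda)^\alpha\le L^{-1}\mu^{-\alpha/4}.\tag{3.5}$$
The triangle inequality in $\ell^p$ gives $|H^{1/p}-H^{*1/p}|\le W^{1/p}$.

Split $H=F+B$, with $F=H\wedge s_0$ and $B=(H-s_0)_+$. Both parts have variance at most $v\nu$. Since $\mathbb EH\lesssim\nu\le\mu$, we have $s_0\ge2\mathbb EH$ for large $n$. Consequently,
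$$\mathbb E[B^2]\le v\nu,\qquad\mathbb E[H\mathbb 1_{H>s_0}]\le4v\nu/s_0.\tag{3.6}$$

*The effect of resampling on $F$.* We have $|F-F^*|\le p\max(F,F^*)^{1-1/p}W^{1/p}$. If $p\le2$, then
$$|F-F^*|^2\le s_0^{2-p}|F-F^*|^p\lesssim s_0W.$$
If $p>2$, write $\max(F,F^*)\le\mathbb EH+\Delta$, where $0\le\Delta\le s_0$ and $\mathbb E[\Delta^2]\le2v\nu$. Hölder's inequality gives
$$\mathbb E[\Delta^{2-2/p}W^{2/p}]\le(\mathbb E[\Delta^2])^{1-2/p}(s_0\mathbb EW)^{2/p}.$$
In both cases,
$$\|F-F^*\|_2\lesssim\nu\rho^{1/p}+\sqrt{v\nu}\,(s_0\rho)^{1/\max(p,2)}.\tag{3.7}$$

*The effect of resampling on $B$.* We have
$$|B-B^*|\le p\,(H\mathbb 1_{H>s_0}+H^*\mathbb 1_{H^*>s_0})^{1-1/p}W^{1/p}.$$
By Hölder's inequality and (3.6),
$$s_0\|B-B^*\|_1\lesssim v\nu\,(s_0\rho)^{1/p}.\tag{3.8}$$

*The covariances involving $F$ or $F'$.* For $E'\in\{F',B'\}$, independence gives
$$\operatorname{Cov}(F,E')=\operatorname{Cov}(F-F^*,E')+\operatorname{Cov}(F^*,E'-E'^*).$$
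Bound the first term by Cauchy–Schwarz and (3.7). Do the same for the second term when $E'=F'$. When $E'=B'$, use $0\le F^*\le s_0$ and (3.8). The term $\operatorname{Cov}(B,F')$ is symmetric.

The remaining covariance is handled by the next lemma, proved in Section 5.

**Lemma 4.** *For some $c>0$, $|\operatorname{Cov}(B,B')|\lesssim v(\nu+\nu')(L\mu)^{-c}$.*

Using (3.5) and $\Pi\ge\Gamma^p$, we obtain the stated inequality with
$$e_{n,l}=C(L\mu)^{-c}+CL^{-2/p}\,\Gamma^{-1}\min(\mu,\sigma^2)^{1/2}\mu^{-b/p}.$$
The sum of $\min(\mu,\sigma^2)^{1/2}\mu^{-b/p}$ over $\mu=2^{dl}$ is at most $C\Gamma$. Hence $\sum_le_{n,l}\to0$. □

*Proof of Proposition 1.* Here $C$ does not depend on $\theta$. The $o(1)$ terms are for fixed $\theta$, and are uniform in $\Lambda$, $y$ and the $u_k$.

*Step 1: reduction.* A Lipschitz partition of unity gives
$$\psi_k\Big(\frac{x-\cdot}h\Big)=C\sum_{z\in\mathbb Z^N}(1+|z|)^{-N-1}g_{k,z}.$$
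Each $g_{k,z}$ is bounded by $1$, is $h^{-1}$-Lipschitz, and vanishes outside a ball $B(y_z,h/2)$ that does not depend on $k$.

For one such function $g$, with centre $y$, put $\chi=2\wedge(4-4\|\cdot-y\|/h)_+$. Then $g=4^p(u^p-\tilde u^p)$, where $u=(\chi^p+g)^{1/p}/4$ and $\tilde u=\chi/4$ are functions of the type fixed above.

From now on, $T_Q,H_Q$ refer to $X$ and $\hat T_Q,\hat H_Q$ to $\hat X$. It suffices to bound $\|\sum_Q(T_Q-\hat T_Q)\|_1$ by $C\sqrt\theta\sigma$.

*Step 2: truncation.* Let $\mathcal N=\mathcal N_Q(X,h)$. If $\lambda=h^{-N}$, then $T_Q=H_Q$. Otherwise $\lambda=\sigma$ and $T_Q-H_Q\le\mathcal N(\mathcal N-1)/\sigma$. By (3.4), in both cases
$$\sum_Q\mathbb E[T_Q-H_Q]\le C\theta\sigma.$$
The same holds for $\hat X$.

*Step 3: distant base cubes.* Two base cubes that do not touch have a unique level at which their ancestors do not touch but the parents of these ancestors do. A dyadic cube has at most $6^d$ partners in this relation.

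Let $A$ be a dyadic cube or the whole lattice. By Lemma 3, the sum of covariances over all non-touching pairs of base cubes in $A$ is $o(1)\,v\nu_A$. This holds for either choice of field in each argument.

By (3.4), $\mathbb E[H_Q^2]\le C\nu_Q$, so touching pairs contribute at most $C\nu_A$. Thus $v\le C+o(1)v$, and $v\le C$ for large $n$. Since $H_Q-\hat H_Q$ is centred,
$$\Big\|\sum_Q(H_Q-\hat H_Q)\Big\|_2^2\le3^d\sum_Q\|H_Q-\hat H_Q\|_2^2+o(\sigma^2).\tag{3.9}$$

*Step 4: single base cubes.* Splitting $T_Q$ and $\hat T_Q$ at level $1$ gives
$$\|H_Q-\hat H_Q\|_2^2\le C\,\mathbb E|T_Q-\hat T_Q|+C\,\mathbb E[(T_Q-1)_+^2].$$
The last term is at most $C\theta\nu_Q$, by (3.4).

Let $r=\lfloor\theta m\rfloor$. Averaging over translations, we can position the grid so that at most $2d\theta n$ sites of $\Lambda$ lie within distance $r$ of another base cube. At these sites, $\mathbb E|u_k(X_k)^p-u_k(\hat X_k)^p|\le Ch^N$. At all other sites, Hölder's inequality, Lemma 2 and (3.1) bound this expectation by
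$$C(h^N)^{1-1/p}\big(h^{-p}\tau_p(r)\big)^{1/p}=o(h^N).$$
The right side of (3.9) is therefore at most $(C\theta+o(1))\sigma^2$. With Step 2, this proves (3.2).

For (3.3), take $\theta=1/2$. Independence of the blocks and the density bounds show that the sum built from $\hat X$ has variance at most $Cnh^N(1+m^dh^N)\le C\sigma^2$. The finitely many remaining values of $n$ only affect the constant. □

## 4. Proofs of the main results

*Proof of Theorem 1.* Put $c_i=w_ih_i^{-N}$ and $K_i(u)=K((x-u)/h_i)$. By (H1), $c_n\sigma_n\asymp\Sigma_n$ and $\sigma_n\Sigma_n/\sum_{i\le n}w_i\to\sqrt{\beta_2}/\beta_1$. So it is enough to prove that
$$S_n=\Sigma_n^{-1}\sum_{i\le n}c_i\big(\Phi(Y_{s_i})K_i(X_{s_i})-\mathbb E[\Phi(Y_0)K_i(X_0)]\big)$$
converges in law to $\mathcal N(0,\mathbb E[\zeta^2]f(x)\int K^2)$.

We first note that, for any $\psi_i\in\mathcal K$,
$$\Big\|\sum_{i\le n}c_i\Big[\psi_i\Big(\frac{x-X_{s_i}}{h_i}\Big)-\mathbb E\psi_i\Big(\frac{x-X_0}{h_i}\Big)\Big]\Big\|_1\lesssim\Sigma_n.\tag{4.1}$$
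Indeed, let $n_j=\lfloor n2^{-j}\rfloor$. By Lemma 1 and (3.3) at sample size $n_j$, the indices $n_{j+1}<i\le n_j$ contribute at most $C\Sigma_{n_j}\le C2^{-cj}\Sigma_n$.

*Step 1: simplifying the responses.* Fix $J>0$. Let $\zeta^J=\zeta\mathbb 1_{|\zeta|\le J}$ and $\epsilon_J=\|\zeta-\zeta^J\|_2$. Let $\zeta_i^J$ be the copy of $\zeta^J$ built from $\eta_{s_i}$. Write
$$\Phi(Y_{s_i})-\zeta_i^J=\big(r_\Phi(X_{s_i})-\mathbb E\zeta^J\big)+e_i.$$
The function $u\mapsto(r_\Phi(x-h_iu)-\mathbb E\zeta^J)K(u)$ belongs to $C(h_i+\epsilon_J)\mathcal K$. Apply (4.1) after removing finitely many terms, which is harmless because $\Sigma_n\to\infty$. The first part then contributes at most $C\epsilon_J+o(1)$ to $S_n$ in $\mathbb L^1$.

Given the field $X$, the $e_i$ are independent and centred. Moreover,
$$\mathbb E[e_i^2K_i(X_{s_i})^2]\le2\,\mathbb E[\phi(X_0)K_i(X_0)^2]+C\epsilon_J^2h_i^N,\qquad\phi(u)=\mathbb E[(\Phi(R(u,\eta_0))-\zeta)^2].$$
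The first term is $o(h_i^N)$. Near $x$ we use $\phi(u)\to0$, and away from $x$ we use $\mathbb E\phi(X_0)<\infty$ and the decay of $K$. By orthogonality, the $e_i$ also contribute at most $C\epsilon_J+o(1)$. We may thus replace $\Phi(Y_{s_i})$ by $\zeta_i^J$ at this cost.

*Step 2: removing early observations.* Fix $t\in(0,1)$ and split $\zeta_i^J$ into its mean and its centred part. By (4.1) for the mean and orthogonality for the centred part, the indices $i\le tn$ contribute at most $C\Sigma_{\lfloor tn\rfloor}/\Sigma_n\le Ct^c$ in $\mathbb L^1$.

*Step 3: independent blocks.* For $tn<i\le n$, the functions $u\mapsto(c_i/c_n)\zeta_i^JK(uh_n/h_i)$ belong to $C_{J,t}\mathcal K$. Apply (3.2) conditionally on the $\eta_k$. With an $\mathbb L^1$ error of at most $C_{J,t}\sqrt\theta$, the remaining sum becomes
$$\sum_{tn<i\le n}(\xi_i-\mathbb E\xi_i),\qquad\xi_i=\Sigma_n^{-1}c_i\zeta_i^JK_i(\hat X_{s_i}).$$

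*Step 4: the limit.* For complex numbers with $|1+z_i|\le1$, telescoping gives
$$\Big|\prod_i(1+z_i)-1-\sum_iz_i\Big|\le\sum_{i<j}|z_iz_j|.$$
Within each base cube, apply this to $z_i=e^{\mathrm iy\xi_i}-1$ and to $\mathbb Ez_i$. Since the blocks are independent, the density bounds give
$$\Big|\mathbb E\prod_ie^{\mathrm iy\xi_i}-\prod_i\mathbb Ee^{\mathrm iy\xi_i}\Big|\le C_{J,t}\,y^2\,nm^dh_n^{2N}\sigma_n^{-2}\le C_{J,t}\,y^2\theta.$$
We have $|\xi_i|\le C_{J,t}/\sigma_n\to0$. By Lemma 1 and the continuity of $f$ at $x$,
$$\sum_{tn<i\le n}\operatorname{Var}\xi_i\to(1-t^{1/\beta_2})\,\mathbb E[(\zeta^J)^2]\,f(x)\int K^2.$$
Lindeberg's theorem therefore applies to independent copies of the $\xi_i$. Let $n\to\infty$, then $\theta\to0$, then $t\to0$ and $J\to\infty$. The characteristic function of $S_n$ converges to the required limit. □

*Proof of Theorem 2.* Take $x=0$, and let $f=f_0$ near $0$. Write $\kappa_n=\max(\kappa'_n,\kappa''_n)$ for the two terms in (2.1). If $b>p/2$, then $\kappa_n\asymp\kappa'_n$. If $b\le p/2\le1$, then $\kappa'_n\to\infty$. Hence, along a subsequence $(n_j)$, one of the following holds:

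- **(A)** $\kappa'_{n_j}$ is bounded away from $0$;
- **(B)** $p>2$, $b\le p/2$, and $\kappa''_{n_j}$ is bounded away from $0$.

If $\kappa_n$ is unbounded, we arrange that the relevant sequence tends to infinity. We may thin the subsequence freely. Put $\bar h_j=h_{n_j}$. Our innovations will be sequences of real variables, which can be coded by a single real variable.

For a small $t>0$, let $\mathcal I=\{s_i:(1-t)n<i\le n\}$. On these indices $h_i/h_n$ is close to $1$. Also, $K_i(X_{s_i})$ has a coefficient of order $1/\sigma_n$ in
$$S=\sigma_n\big(f_{n,1}(0)-\mathbb Ef_{n,1}(0)\big).$$
Up to a negligible part, $\mathcal I$ is a cubical shell of thickness of order $n^{1/d}$. So there is $t'>0$ such that, for large $n$, the set $\mathcal Z$ of sites whose $(t'n)^{1/d}$-neighbourhood lies in $\mathcal I$ has at least $tn/2$ elements.

Each construction depends on a large constant $L$. For $n=n_j$ with $j$ large, we shall perturb the innovations in such a way that their new law has a density with second moment at most $e$ with respect to the old law. The statistic $S^+$ computed from the perturbed innovations, with the same centring constant, will satisfy
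$$\mathbb P(S^+-S\ge2c\sqrt L)\ge c,\qquad\text{with }c>0\text{ independent of }L.\tag{4.2}$$
Put $P_j=\mathbb P(|S|\ge c\sqrt L)$. By Cauchy–Schwarz, (4.2) implies $c\le P_j+\sqrt{eP_j}$. For large $L$ this contradicts (2.2), whose limit does not depend on $L$.

**Case (A): rare clusters.**

*Construction.* Choose a ball $O=B(u_0,r_0)$ with $0<r_0\le\|u_0\|/2$, and choose $k_0,t>0$, such that $K_i\ge2k_0$ on $h_nO$ whenever $s_i\in\mathcal I$ and $n$ is large. Thin the subsequence so that $\bar h_{j+1}\le\bar h_j/L$ and $\lambda_{n_j}\ge2^jL^2$. Set $\ell_j=L$ if $p\ge N$, and $\ell_j=\lambda_{n_j}/L$ if $p<N$. Define
$$R_j=\ell_j^{1/N}\bar h_j,\qquad E_j=\bar h_jO,\qquad D_j=-R_jO,$$
$$m_j=\lceil(L\bar h_j^{-N})^{1/d}\rceil,\qquad q_j=\ell_j^{-2}m_j^{-d},\qquad C_j=\{0,\dots,m_j-1\}^d.$$
The $E_j$ are disjoint from one another and from every $D_i$. Since $R_j^N\le1/L$, we have $f=f_0$ on all these sets.

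Independently for all $z$ and $j$, place a seed of level $j$ at $z$ with probability $q_j$. Level $j$ is *active* at $k$ if $k\in z+C_j$ for one of its seeds $z$. This has probability $\pi_j\le\ell_j^{-2}$. Note that $\sum_j\pi_j\mathbb 1_{D_j}\le L^{-2}$: the $D_j$ are disjoint if $p\ge N$, and $\ell_j\ge2^jL$ otherwise.

Take further independent variables $\xi_k$ with a density $\varphi$, specified below, and $U_k$ uniform on $O$. Put $X_k=\bar h_jU_k$ if $j$ is the largest level that is active at $k$ and satisfies $\xi_k\in D_j$. If there is no such level, put $X_k=\xi_k$.

*Densities.* On $\bigcup_jD_j$, set $\varphi=f_0/\prod_j(1-\pi_j\mathbb 1_{D_j})\le2f_0$. The mass moved to $E_j$ is then
$$\gamma_j=\int_{D_j}\varphi\,\pi_j\prod_{i>j}(1-\pi_i\mathbb 1_{D_i})\le2f_0|E_j|/\ell_j.$$
Set $\varphi=f_0-\gamma_j/|E_j|$ on $E_j$, and $\varphi=f$ elsewhere. Then $\varphi$ is a probability density, and $X_k$ has density exactly $f$.

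Given the seeds, the $X_k$ are independent, with densities at most
$$2\|f\|_\infty\Big(1+\sum_j\ell_j\mathbb 1_{E_j}\mathbb 1_{\{j\text{ active at }k\}}\Big).$$
At each point, this bound has $\mathbb L^2$ norm at most $4\|f\|_\infty$. So (H3)(i) holds.

*Dependence.* Resampling seeds can change $X_k$ only if $\xi_k\in D_j$ for a level $j$ whose activity at $k$ has changed. Every possible value of $X_k$ has norm at most $4\|\xi_k\|$, so the displacement is then $O(R_j)$. With constants depending on $L$,
$$\tau_p(m)\lesssim\sum_{m_j>m}\ell_j^{-2}R_j^{N+p}\asymp\sum_{m_j>m}\frac{m_j^{-db}}{\kappa'_{n_j}},$$
$$\delta_{k,p}^p\lesssim\sum_{m_j>|k|}q_jR_j^{N+p}\asymp\sum_{m_j>|k|}\frac{m_j^{-d(b+1)}}{\kappa'_{n_j}}\qquad(k\ne0).$$
Since $m_j$ grows at least geometrically, these are the required bounds.

*Proof of (4.2).* Fix a large $j$ and drop it from the notation. We have $m^d=o(n)$. We also have $nq\ge1$, because $\ell\le\sigma_n/L$.

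At each site of $\mathcal Z$, add independently an extra seed of level $j$ with probability $q^+=\sqrt{q/n}\le q$. The density of the new law has second moment at most $(1+(q^+)^2/q)^n\le e$.

Let $\mathcal C$ be the number of observations that change. They all lie in $\mathcal I$, and they move from $D_j\cup\bigcup_{i<j}E_i$ to $E_j$. Their old norm is at least $L^{1/N}h_n\|u_0\|/2$, so their old kernel value is at most $k_0$ when $L$ is large. Hence $S^+-S\ge c\,\mathcal C/\sigma_n$.

A site covered by $r$ of the cubes $z+C_j$, $z\in\mathcal Z$, is reached by an extra seed with probability at least $rq^+/2$. Independently, with probability at least $f_0|D_j|/2$, we have $\xi_k\in D_j$ and no level $i\ge j$ with $\xi_k\in D_i$ was active at $k$. Summing over sites gives
$$\mathbb E\,\mathcal C\ge c\,nq^+m^dR^N.$$
On the other hand, $\mathcal C$ is at most the sum, over extra seeds $z$, of $\#\{k\in z+C_j:\xi_k\in D_j\}$. Since $nq^+\ge1$ and $m^dR^N\ge1$,
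$$\mathbb E[\mathcal C^2]\le C(nq^+m^dR^N)^2.$$
These constants do not depend on $L$. Finally,
$$nq^+m^dR^N=(nm^d)^{1/2}h_n^N\ge\sqrt L\,\sigma_n.$$
The Paley–Zygmund inequality now gives (4.2).

**Case (B): a weak long-range tilt.**

*Construction.* Take a small box, not meeting $\{u_1=0\}$, on which $K(-\cdot)>0$. Translate it repeatedly by its own width along the first axis, away from that hyperplane. The integrals of $K(-\cdot)$ over these boxes tend to $0$, so two consecutive ones differ.

Their union is a box $D=D^+\cup D^-$, where $D^+$ is the half with the larger integral. For small $t$, large $n$ and $s_i\in\mathcal I$,
$$\int_{h_nD^+}K_i-\int_{h_nD^-}K_i\ge c\,h_n^N.\tag{4.3}$$

For $|\varrho|\le1/2$, let $\Psi_\varrho:D\to D$ be the increasing rearrangement of the first coordinate that sends Lebesgue measure to the measure with density $1\pm\varrho$ on $D^\pm$. It is piecewise linear, and $\|\Psi_\varrho-\Psi_{\varrho'}\|_\infty\le C|\varrho-\varrho'|$.

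Thin the subsequence so that the boxes $\bar h_jD$ are disjoint, $f=f_0$ on them, and $\bar h_{j+1}^{-N}\ge2n_j$. Set
$$a_{z,j}=L\,\Gamma_{n_j}^{-1}\,\bar h_j^{N/2}\,(|z|^d\bar h_j^N)^{-1/2-b/p}\qquad\text{if }\bar h_j^{-N}\le|z|^d\le t'n_j,$$
and $a_{z,j}=0$ otherwise. Summation over dyadic shells gives, for large $j$,
$$\sum_za_{z,j}\asymp L\bar h_j^{-N/2},\qquad\sum_{|z|>m}a_{z,j}^2\lesssim L^2\Gamma_{n_j}^{-2}\min\big(1,(m^d\bar h_j^N)^{-2b/p}\big).\tag{4.4}$$

Take independent standard Gaussian variables $g_{z,j}$ and independent $\xi_k$ with density $f$. Put
$$\bar g_{k,j}=\sum_za_{z,j}g_{k-z,j},\qquad\varrho_{k,j}=\tfrac12\tanh\bar g_{k,j}.$$
Define $X_k=\bar h_j\Psi_{\varrho_{k,j}}(\xi_k/\bar h_j)$ if $\xi_k\in\bar h_jD$, and $X_k=\xi_k$ if $\xi_k$ lies in none of these boxes.

*Densities and dependence.* Given the Gaussian variables, the $X_k$ are independent, with densities at most $2f$. By the symmetry of $\varrho_{k,j}$, their unconditional density is $f$. So (H3)(i) holds. By (4.4), with constants depending on $L$,
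$$\tau_p(m)\lesssim\sum_j\bar h_j^{N+p}\Big(\sum_{|z|>m}a_{z,j}^2\Big)^{p/2}\lesssim\sum_{n_j\ge m^d}\frac{\min(\bar h_j^{Nb},m^{-db})}{\kappa''_{n_j}}.$$
At most one index in the last sum has $\bar h_j^{-N}\le m^d$, and the other terms decrease geometrically. This gives the required bound.

*Proof of (4.2).* Add $n^{-1/2}$ to $g_{z,j}$ for every $z\in\mathcal Z$. The density of the new law has second moment $e^{|\mathcal Z|/n}\le e$. Each $\bar g_{k,j}$ increases by a deterministic amount $d_k\ge0$, which vanishes outside $\mathcal I$. By (4.4),
$$\max_kd_k\le CL/\sigma_n,\qquad\sum_kd_k\ge cnL/\sigma_n.$$
Given the Gaussian variables, $S^+-S$ is a sum of independent terms. Its conditional variance is at most
$$C\sigma_n^{-2}h_n^N\sum_kd_k^2\le CL^2/\sigma_n^2\to0.$$
By (4.3), its conditional mean is at least
$$c\,\sigma_n^{-1}h_n^N\sum_kd_k\mathbb 1_{|\bar g_{k,j}|\le1}.$$
Since $b\le p/2$, we have $\Gamma_n\to\infty$, and so $\operatorname{Var}\bar g_{k,j}\to0$. Markov's and Chebyshev's inequalities then give $S^+-S\ge cL$ with probability tending to $1$. This proves (4.2). □

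*Proof of Theorem 3.* By dominated convergence and $\sum_iw_i=\infty$, we have $\mathbb Ef_{n,1}(x)\to f(x)$ and
$$\bar r_n:=\mathbb Ef_{n,\Phi}(x)/\mathbb Ef_{n,1}(x)\to r_\Phi(x).$$
Put $\bar\Phi=\Phi-r_\Phi(x)$. When $f_{n,1}(x)\ne0$, we have, at the point $x$,
$$f_{n,1}\,(r_{n,\Phi}-\bar r_n)=(f_{n,\bar\Phi}-\mathbb Ef_{n,\bar\Phi})+(r_\Phi-\bar r_n)(f_{n,1}-\mathbb Ef_{n,1}).$$
Apply Theorem 1 to $\bar\Phi$ and to $1$, and conclude by Slutsky's lemma. □

## 5. Appendix

*Proof of Lemma 4.* We keep the notation of Lemma 3. If $\lambda\le\mu^{3/4}$, then $H\le\lambda\mu\le s_0$ and $B=B'=0$. So assume that $s_0=L\mu^{7/4}$. By (3.6) and $\mathbb EB'\le\mathbb EH'\lesssim\mu$,
$$\mathbb EB\;\mathbb EB'\lesssim v\nu L^{-1}\mu^{-3/4}.$$
It remains to bound $\mathbb E[BB']$.

Let $s$ run over the numbers $2^js_0$, $j\ge0$, that are smaller than $\min(\lambda\mu,M^d)$. Then $B\le\sum_ss\mathbb 1_{H>s}$. Put $\omega=1/(36b)$ and
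$$m_s=\lceil(s^{-3\omega}h^{-N})^{1/d}\rceil,\qquad r_s=(c_1s/M^d)^{1/N},$$
where $c_1\in(0,1)$ is a small constant fixed below. For large $n$,
$$h\le r_s\le1,\qquad(h/r_s)^p\lesssim(\mu/s)^\alpha.\tag{5.1}$$

Partition $\mathbb Z^d$ into a grid of cubes $q$ of side $m_s$, and define the capped count
$$\mathcal M_s(Z,r)=\sum_q\min\big(\mathcal N_{q\cap A}(Z,r),\,s^{1-\omega}\big).$$
A point of $B(y,r)$ must move by more than $r_s$ to leave $B(y,r+r_s)$. Hence, for any two fields $Z$ and $\tilde Z$,
$$\mathcal M_s(Z,r)\le\mathcal M_s(\tilde Z,r+r_s)+r_s^{-p}\sum_{k\in A\cap\Lambda}1\wedge\|Z_k-\tilde Z_k\|^p.\tag{5.2}$$
If $H>s$, then $\mathcal N_A(Z,h)>s$. By (5.2), one of the following events then occurs:
$$\mathcal A_s=\Big\{\max_q\mathcal N_{q\cap A}(Z,h)>s^{1-\omega}\Big\},\qquad\mathcal E_s=\{(h/r_s)^pW>s/2\},\qquad\mathcal O_s=\{\mathcal M_s(Z^D,2r_s)>s/2\}.$$
Thus $B\le U+V$, where
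$$U=\sum_ss\mathbb 1_{\mathcal A_s\cup\mathcal E_s},\qquad V=\sum_ss\mathbb 1_{\mathcal O_s}.$$
The variables $V$ and $V'$ are independent. Since $(B-U)_+\le\min(B,V)$, we have $BB'\le UB'+BU'+VV'$. Therefore
$$\mathbb E[BB']\le\|U\|_2\|B'\|_2+\|B\|_2\|U'\|_2+\mathbb EV\;\mathbb EV'.\tag{5.3}$$

*The term $U$.* We have $m_s^d-1\le2^ds^{-3\omega}h^{-N}$. So (3.4) and Markov's inequality give $s^2\mathbb P(\mathcal A_s)\lesssim\nu s^{-\omega}$.

On $\mathcal E_s$, (5.1) and $s\le\lambda\mu$ give
$$s^2\lesssim s^{1-\alpha}\mu^\alpha W\le\lambda^{1-\alpha}\mu W.$$
The variable $U$ is at most twice the largest $s$ for which $\mathcal A_s\cup\mathcal E_s$ occurs. By (3.5),
$$\mathbb E[U^2]\lesssim\nu s_0^{-\omega}+\lambda^{1-\alpha}\mu\,\mathbb EW\lesssim\nu\big(s_0^{-\omega}+L^{-2}\mu^{-\alpha}\big).\tag{5.4}$$

*The term $V$.* Since $Z^D$ has the law of $Z$, we may compute $\mathbb P(\mathcal O_s)$ with $Z$. Let $3q$ be the union of $q$ and its neighbours. For $k\in q$, put $\tilde Z_k=Z_k^{3q}$, using separate copies for different cubes $q$. By (5.2) and Markov's inequality,
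$$\mathbb P(\mathcal O_s)\lesssim\frac{|A\cap\Lambda|\,\tau_p(m_s)}{s\,r_s^p}+\mathbb P\big(\mathcal M_s(\tilde Z,3r_s)>s/4\big).\tag{5.5}$$
By (3.1), (5.1) and $\lambda\ge s/\mu$, the first term is at most
$$C\nu\,\lambda^{\alpha-1}s^{3\omega b-1}(\mu/s)^\alpha\le C\nu\mu\,s^{-23/12}.$$

For the second term, colour the cubes $q$ by their coordinates modulo $3$. This splits $\mathcal M_s(\tilde Z,3r_s)$ into $3^d$ sums of independent variables with values in $[0,s^{1-\omega}]$. Each sum has mean at most $Cc_1s\phi$, where
$$\phi=|A\cap\Lambda|/M^d\le1,\qquad\phi\lesssim\nu.$$
Chernoff's bound states that a sum of independent $[0,a]$-valued variables with mean at most $\bar m$ exceeds $z$ with probability at most $(e\bar m/z)^{z/a}$. Take $z=s/(4\cdot3^d)$, and choose $c_1$ so that $e\bar m/z\le\phi/2$. For large $n$, the second term in (5.5) is then at most
$$3^d(\phi/2)^{s^\omega/(4\cdot3^d)}\lesssim\nu s^{-2}.$$

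Summing over $s$ gives $\mathbb EV\lesssim\nu\mu s_0^{-11/12}$. Since $\nu'\le\mu$ and $s_0=L\mu^{7/4}$,
$$\mathbb EV\;\mathbb EV'\lesssim\nu\mu^3s_0^{-11/6}=\nu L^{-11/6}\mu^{-5/24}.$$
Inserting this bound, (5.4) and (3.6) into (5.3) proves the lemma. □
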